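# The Price of Valuable Experience Replay: A Memory Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lu and Miao (2021) showed that the magnitude of the temporal-difference error, $|\mathrm{TD}|$, bounds the value of an experience. For soft Q-learning they proposed replaying by a tighter bound, the product of $|\mathrm{TD}|$ and on-policyness. We determine what any such tightening must cost in memory and communication. With $N$ states, a learner can draw an experience exactly by its current $|\mathrm{TD}|$ from a summary of size $\tilde O(N)$. In Q-learning, a priority within any finite factor of the value requires either $\Omega(N^2)$ bits of memory or $\Omega(N)$ bits of communication with the buffer. In soft Q-learning we give the whole trade-off, up to logarithmic factors. With priority exponent $\omega$, improving the worst-case accuracy of $|\mathrm{TD}|$ by a factor $R$ multiplies the cost by $R^\omega$, until the trivial solutions become optimal. Finally, a four-point inequality decides which pairwise priorities are cheap. All the bounds are unconditional.

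## 1. Introduction

An animal cannot know, when it stores a memory, how useful that memory will later become. Mattar and Daw (2018) proposed that the brain replays the memories that would most improve its decisions. To follow such a rule, it must have kept those memories and must be able to find them.

Reinforcement learning (RL) agents face the same problem. Prioritized experience replay (PER) samples experiences by $|\mathrm{TD}|$ (Schaul et al., 2016). Li, Lu and Miao (2021) explained this choice by proving that $|\mathrm{TD}|$ bounds three metrics for the value of experience. Their valuable experience replay (VER) samples by a tighter bound, and they attribute its gains on Atari games to that tightness. However, priorities change whenever the Q-function does, and stale priorities are a known weakness of replay (Lahire et al., 2022; Pan et al., 2022). How tight can a priority be if an agent must be able to sample by its current value?

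We study this question through two resources. One is the memory of the learner. The other is its communication with a separate replay buffer, as in distributed PER (Horgan et al., 2018). In soft Q-learning, $|\mathrm{TD}|$ can overestimate value by a factor $\kappa$ that is exponential in the inverse temperature. Suppose that we want $B$ draws by a priority that overestimates value by at most $K$, and let

$$T=\min\{N,\;B(\kappa/K)^\omega\}.$$

We prove that memory $M$ and communication $C$ must satisfy $1+M/N+C=\Omega(T)$. Up to logarithmic factors, either resource alone attains this bound. In particular, VER is as expensive as the exact value, and in Q-learning every finite $K$ has the maximal cost $T=N$.

The closest earlier results concern graphs and data streams. For $\omega\le2$, linear sketches can sample a linear residual with small error when the parameters arrive after the data (Jayaram and Woodruff, 2018; Mahabadi et al., 2020). Van den Brand et al. (2020) use expanders to sample edges by squared potential differences, and one of our samplers builds on that idea. Our samplers are exact, allow rewards and every $\omega>0$, and extend to nonlinear priorities. Cen et al. (2021) found a related price for asymmetry in directed cut sparsification. Our four-point criterion is a real-valued sampling analogue of the classification of sparsifiable binary predicates (Filtser and Krauthgamer, 2017; Butti and Živný, 2020). To our knowledge, no trade-off between the tightness and the cost of a replay priority was known.

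## 2. Motivation

### 2.1 Q-Learning and Prioritized Replay

Consider a Markov decision process with $N$ states, at most $A$ actions per state, and discount $\gamma\in(0,1]$. An experience is a tuple $e=(s,a,r,s')$, whose reward is a function of $(s,a,s')$. The buffer holds at most $m$ experiences, with repetitions allowed, and we take $m\ge N^2$.

Soft Q-learning at temperature $\beta>0$ uses

$$V(s)=\beta\ln\sum_a e^{Q(s,a)/\beta},\qquad \pi(a|s)=e^{(Q(s,a)-V(s))/\beta}.$$

Q-learning uses $V(s)=\max_aQ(s,a)$ and a greedy policy. In both cases

$$\mathrm{TD}(e)=r+\gamma V(s')-Q(s,a),$$

and a backup replaces $Q(s,a)$ by the *target* $r+\gamma V(s')$.

A *draw* by a priority $p\ge0$ returns $e$ with probability proportional to $p(e)^\omega$, or reports that all priorities vanish. We treat $A\ge2$ and $\omega>0$ as constants. The notation $\tilde O$ hides powers of $\log m$.

### 2.2 Value Metrics and Tight Priorities

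Li et al. (2021) consider the expected value of backup and its evaluation and policy parts:

$$\mathrm{EVB}=V_{\rm new}(s)-V_{\rm old}(s),\qquad \mathrm{EIV}=\pi_{\rm old}(a|s)\,\mathrm{TD},\qquad \mathrm{PIV}=\mathrm{EVB}-\mathrm{EIV}.$$

Let $\rho^{\min}$ and $\rho^{\max}$ be the smaller and the larger of $\pi_{\rm old}(a|s)$ and $\pi_{\rm new}(a|s)$. Their bounds for soft Q-learning include

$$\rho^{\min}|\mathrm{TD}|\le|\mathrm{EVB}|,\qquad |\mathrm{EVB}|,\ |\mathrm{EIV}|,\ |\mathrm{PIV}|\le\rho^{\max}|\mathrm{TD}|. \tag{1}$$

These hold because $\partial V(s)/\partial Q(s,a)=\pi(a|s)$ increases with $Q(s,a)$, and because EVB and EIV have the same sign. VER uses the priority $\rho^{\max}|\mathrm{TD}|$.

We call a priority **$K$-tight** if $|\mathrm{EVB}|\le p\le K|\mathrm{EVB}|$.

### 2.3 The Cost of a Priority

A *replay scheme* works in two stages.

1. It reads the buffer and leaves the learner a summary of $M$ bits. A server keeps the whole buffer and any index it likes.
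2. The learner receives the current table $Q$, exchanges $C$ bits with the server, and outputs a minibatch of $B\le N$ experiences.

For every buffer and table, the output must be within total variation distance $1/10$ of $B$ independent draws. Computation, rounds of interaction and a finite shared random string are free. The summary and messages are prefix-free, and $M$ and $C$ bound their expected lengths.

When $C=0$ there is no server. This case includes every agent that compresses its history into $M$ bits, continues learning, and later replays.

We describe our samplers in real arithmetic, where they are exact. Appendix A.7 shows that their bounds also hold in bits when rewards and Q-values are fixed-point numbers of $\tilde O(1)$ bits.

### 2.4 A Motivating Example

Consider Q-learning at a state with two actions $a,b$ and $Q(s,a)=2$. For an experience with action $a$, the values of $(\lvert\mathrm{TD}\rvert,\lvert\mathrm{EVB}\rvert)$ are as follows.

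| | target $2$ | target $0$ |
|---|---|---|
| $Q(s,b)=4$ | $(0,0)$ | $(2,0)$ |
| $Q(s,b)=1$ | $(0,0)$ | $(2,1)$ |

EIV and PIV are also nonzero in the bottom-right cell only.

Suppose that the value of one successor state drops, so that the targets of all experiences leading to it fall from $2$ to $0$. To sample by $|\mathrm{TD}|$, the learner needs one random predecessor of that state, which it could have saved in advance. To sample by value, it needs a predecessor at which $a$ is greedy *now*. The buffer determines the predecessors and the table determines the greedy actions, so the learner must intersect two sets that are held in different places.

## 3. The Cost of Value in Q-Learning

We first turn the example into a lower bound. Take states $s_1,\dots,s_D$ with actions $a,b$, and states $t_1,\dots,t_J$ with one action each, where $D+J\le N$. For sets $X_1,\dots,X_J\subseteq[D]$, the *test buffer* consists of the experiences

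$$e_{ij}=(s_i,a,0,t_j),\qquad j\in[J],\ i\in X_j.$$

Given $j\in[J]$ and $Y\subseteq[D]$, call $e_{ij}$ a *hit* if $i\in X_j\cap Y$.

**Lemma 3.1.** *Suppose that for each $(j,Y)$ there are a table and a number $\theta>0$ with the following property. In every test buffer, each hit has $p^\omega\ge\theta$, and the sum of $p^\omega$ over all other experiences is at most $\theta B/10$. Then every scheme for $p$ satisfies $M/J+C\ge c_0D$, where $c_0>0$ is an absolute constant.*

*Proof.* See Appendix A.1. ∎

**Theorem 3.2.** *In Q-learning, fix one of EVB, EIV and PIV. Let $p$ be any priority that is positive exactly when this metric is nonzero. Then every scheme for $p$ has $M/N+C=\Omega(N)$, even for $B=1$.*

*Proof.* Let $D=J=\lfloor N/2\rfloor$. Given $(j,Y)$, set $Q(s_i,a)=2$ for all $i$. Set $Q(s_i,b)=1$ for $i\in Y$ and $Q(s_i,b)=4$ otherwise. Give $t_j$ the value $0$ and every other $t_{j'}$ the value $2/\gamma$. By Section 2.4, exactly the hits have positive priority. There are finitely many test buffers, so Lemma 3.1 applies with a sufficiently small $\theta$. ∎

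These tables can arise in ordinary learning. Start with every $Q(s_i,b)=4$ and every $V(t_j)=2/\gamma$, so that all stored TD errors vanish. At most $D+1$ backups of new terminal transitions then produce the table in the proof.

Sampling by $|\mathrm{TD}|$ is much cheaper, on every buffer.

**Theorem 3.3.** *For $p=|\mathrm{TD}|$, in Q-learning or soft Q-learning, there are exact schemes with*

1. *$M=\tilde O(NB)$ and $C=0$, using one pass over the experiences;*
2. *$M=\tilde O(N)$ and $C=\tilde O(B)$.*

*The second scheme can be reused indefinitely while the learner updates $Q$ in response to its draws. After polynomial-time preprocessing of a fixed buffer, each draw and each change of one entry of $Q$ takes expected time $\tilde O(1)$.*

*Proof.* See Appendices A.2–A.4. ∎

Strehl et al. (2006) call an algorithm model-free if it uses $o(N^2A)$ space. In this sense, a small PER minibatch from the entire history can be produced in model-free space, while a single draw by value cannot. The last part of Theorem 3.3 also removes stale priorities from tabular PER on a fixed buffer, although one backup may change $\Omega(m)$ of them.

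## 4. Extension to Maximum-Entropy RL

### 4.1 The Tightness of the TD Error

A soft policy gives positive probability to every action, so $|\mathrm{TD}|$ approximates value within a finite factor. In this section we restrict attention to tables whose entries and stored targets lie in $[0,\Delta]$, where $\Delta\ge4\beta/\gamma$. Put

$$\kappa=Ae^{\Delta/\beta}.$$

Every action has probability at least $1/\kappa$ before and after a backup. By (1),

$$|\mathrm{TD}|/\kappa\le|\mathrm{EVB}|\le\rho^{\max}|\mathrm{TD}|\le|\mathrm{TD}|. \tag{2}$$

Thus $|\mathrm{TD}|$ is $\kappa$-tight. For $1\le K\le\kappa$, write

$$L=(\kappa/K)^\omega,\qquad T=\min\{N,BL\}.$$

### 4.2 Lower and Upper Bounds on the Cost of Tightness

**Theorem 4.1.** *Let $\Phi$ be one of EVB, EIV and PIV, and let $p$ be any priority with $|\Phi|\le p\le K\rho^{\max}|\mathrm{TD}|$. Every scheme for $p$ satisfies*

$$1+M/N+C\ge cT,$$

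*where $c>0$ depends only on $A$ and $\omega$. This includes every $K$-tight priority, and it includes VER with $K=1$.*

*Proof.* See Appendix A.5. ∎

**Theorem 4.2.** *The priority $p_K=\max\{|\mathrm{EVB}|,(K/\kappa)|\mathrm{TD}|\}$ is $K$-tight. It has exact schemes with*

1. *$M=\tilde O(NT)$ and $C=0$;*
2. *$M=\tilde O(N)$ and $C=\tilde O(T)$.*

*The same bounds hold for VER with $K=1$.*

*Proof.* See Appendix A.5. ∎

Thus the optimal cost $1+M/N+C$ of a $K$-tight priority is $\tilde\Theta(T)$. For buffers of polynomial size, no priority with polylogarithmic cost improves on the worst-case tightness of $|\mathrm{TD}|$ by more than a polylogarithmic factor. VER and the exact EVB both cost $\tilde\Theta(\min\{N,B\kappa^\omega\})$. Once $\beta\le\omega\Delta/\ln N$, it is essentially optimal for either of them to store all transition counts or to send the entire table to the server.

## 5. Extension to General Priorities

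We now identify the property that makes $|\mathrm{TD}|$ cheap. Suppose that the learner holds a label $x_{s,a}\in\mathcal X$ for each state-action pair and a label $y_{s'}\in\mathcal Y$ for each state. The label sets are arbitrary, and labels may be chosen freely. A *pairwise priority* has the form $p(e)=f(x_{s,a},y_{s'})$ for a fixed function $f:\mathcal X\times\mathcal Y\to[0,\infty)$.

For a fixed reward, $|\mathrm{TD}|$, VER and the three value metrics have this form, with $x_{s,a}=(a,Q(s,\cdot))$ and $y_{s'}=V(s')$.

We say that $f$ satisfies the *four-point inequality* if, for some finite $\Gamma\ge1$ and all $x,x',y,y'$,

$$f(x,y)\le\Gamma\max\{f(x,y'),\,f(x',y'),\,f(x',y)\}. \tag{3}$$

**Theorem 5.1.** *If $f$ satisfies (3), it has exact schemes with $(M,C)=(\tilde O(NB),0)$ and with $(M,C)=(\tilde O(N),\tilde O(B))$. The powers of the logarithm depend on $\Gamma$ and $\omega$. If $f$ does not satisfy (3), every scheme has $M/N+C=\Omega(N)$, even for $B=1$.*

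*Proof.* See Appendix A.6. ∎

The proof shows that (3) makes $f$ a distance between the two labels, with a relaxed triangle inequality. The TD error satisfies (3) with $\Gamma=3$. The value metrics violate it in the example of Section 2.4.

## 6. Discussion

Li et al. (2021) showed that $|\mathrm{TD}|$ bounds the value of experience and that on-policyness tightens the bound. We have shown how far this tightening can go under a given budget of memory or communication. Among priorities of polylogarithmic cost, $|\mathrm{TD}|$ is already essentially the tightest. Among pairwise priorities, the cheap ones are exactly those that behave like a distance between a prediction and its target. This offers one reason for a system with separate value and episodic memories to index its experiences by prediction error.

Our results are worst-case, so they are consistent with the empirical gains of VER. The lower bounds carry over to any function class that contains the tables in our examples, but the samplers are tabular. The communication bound concerns a server that does not already know the current table, and we prove no running-time lower bound for a server that receives every update. The memory-only schemes supply a prescribed number $B$ of draws. Theorem 4.1 shows that their dependence on $B$ is necessary, even for $|\mathrm{TD}|$.

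## A. Appendix

### A.1 Proof of Lemma 3.1

We use the information bound for set disjointness of Bar-Yossef et al. (2004). Generate $X,Y\subseteq[D]$ as follows. Independently for each $i$, a fair bit $U_i$ selects one of the two sets. The element $i$ is excluded from that set and included in the other with probability $1/2$. Their bound states that if a private-coin protocol decides disjointness with error at most $1/5$ on every input, then its transcript $\Pi$ satisfies

$$I(X,Y;\Pi\mid U)\ge c_0D. \tag{4}$$

Let $X_1,\dots,X_J$ be independent copies of $X$. Let $Z$ consist of the shared random string and the summary of the resulting test buffer. The string is independent of the buffer, and the summary has entropy at most $M$ given the string. By independence of the sets,

$$\sum_j I(X_j;Z)\le I(X_1,\dots,X_J;Z)\le M.$$

Fix $j$ with $I(X_j;Z)\le M/J$.

We build a protocol for disjointness. Alice sets $X_j$ equal to her input and privately samples the other sets and the random string. She runs the first stage, sends $Z$, and then acts as the server. Bob acts as the learner with the table for $(j,Y)$. He declares an intersection if the minibatch contains some $e_{ij}$ with $i\in Y$.

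If the inputs are disjoint, exact draws never produce such an experience. If they intersect, $B$ exact draws all miss the hits with probability at most $(1+10/B)^{-B}\le1/11$. The error on every input is therefore at most $1/11+1/10<1/5$.

Given $X$, the message $Z$ is independent of $(Y,U)$. The rest of the transcript has entropy at most $C$ given $Z$. Hence

$$I(X,Y;\Pi\mid U)\le I(X,Y,U;Z)+C=I(X_j;Z)+C\le M/J+C.$$

Together with (4), this proves the lemma. ∎

### A.2 A Common Setting for the Upper Bounds

View the buffer as a bipartite multigraph on $n\le(A+1)N$ vertices. An experience is an edge $e=(u,v)$ between the pair $u=(s,a)$ and the state $v=s'$.

Each vertex has a label $x_v$ in a space with a symmetric function $d\ge0$ such that $d(x,x)=0$ and, for a constant $G\ge1$,

$$d(x,z)\le G\max\{d(x,y),d(y,z)\}. \tag{5}$$

The *weight* of an edge is $w_e=d(x_u,x_v+r_e)$. We need two cases.

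- **TD errors.** Labels are real, $d(x,y)=|x-y|^\omega$ and $G=2^\omega$. The labels $x_{(s,a)}=Q(s,a)$ and $x_{s'}=\gamma V(s')$ give $w_e=|\mathrm{TD}(e)|^\omega$.
- **General labels.** The space is arbitrary, every $r_e$ is $0$, and adding $0$ leaves a label unchanged.

In both cases $d$ is invariant under a common shift, and $\|b\|:=d(x,x+b)$ does not depend on $x$.

For a walk $W$, let $c(W)$ be its signed reward sum. An edge contributes $r_e$ when traversed from pair to state, and $-r_e$ in the other direction. Shift each label on the walk by the sum accumulated so far. Consecutive shifted labels are then at distance $w_e$. Applying (5) by repeated halving gives, for a walk from $o$ to $v$ of length at most $k$,

$$d(x_o,x_v+c(W))\le\chi(k)\max_{e\in W}w_e,\qquad \chi(k)=G^{\lceil\log_2k\rceil}. \tag{6}$$

An empty maximum is $0$. Note that $\chi(k)$ is polynomially bounded in $k$.

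In Appendices A.3 and A.4, $p$ is any priority that the learner can evaluate on a given experience and that satisfies, for some $L\ge1$,

$$w_e/L\le p(e)^\omega\le w_e. \tag{7}$$

Theorem 3.3 is the case of TD errors with $L=1$.

### A.3 Proof of Theorem 3.3: Sampling Without a Server

**Proposition A.1.** *Under (7), a one-pass algorithm that keeps $\tilde O(nL)$ experiences in expectation can produce one exact draw for a labelling supplied afterwards.*

Running $B$ independent copies gives a minibatch.

*Proof.* We use the exponential race for weighted sampling (see Efraimidis and Spirakis, 2006). Give each arriving experience an independent key $\xi_e\sim\mathrm{Exp}(1)$. Unless all priorities vanish, the maximizer of $p(e)^\omega/\xi_e$ is an exact draw.

**The algorithm.** Call $e$ a *contender* if some labelling satisfies

$$w_e>0\qquad\text{and}\qquad Lw_e/\xi_e\ge\max_f w_f/\xi_f. \tag{8}$$

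By (7), the winner of the race is always a contender. After each arrival, keep only the contenders and their keys. For TD errors, testing (8) amounts to two linear feasibility problems, one for each sign of the error of $e$.

The test needs only the retained list and the new arrival. Indeed, the maximum in (8) can only increase with time, so a deleted experience never becomes a contender again. Whenever the maximum is positive, it is attained by a contender, so deletions never change it. It remains to count the contenders.

**Covering by a random subset.** Put $g=2\lceil\log_2n\rceil$ and $\sigma=G^2\chi(g)=\tilde O(1)$. Say that an edge set $F$ *covers* $e$ if $w_e\le\sigma\max_{f\in F}w_f$ for every labelling. We claim that if $F$ contains each edge independently with probability $q$, then

$$\mathbb E[\text{number of uncovered edges}]\le(2n+1)/q. \tag{9}$$

The argument combines the greedy spanner of Althöfer et al. (1993) with the sampling argument of Karger et al. (1995). Scan the edges in a fixed order while building a graph $P\subseteq F$, initially empty. Call an edge *far* if its endpoints are at distance greater than $g$ in the current $P$, and *near* otherwise. Reveal membership in $F$ only for far edges, and add the far members to $P$.

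The graph $P$ has no cycle of length at most $g$. It therefore has at most $2n$ edges: otherwise it would have a subgraph of minimum degree at least $3$, where breadth-first search finds such a cycle. Each far edge joins $P$ with probability $q$, so the expected number of far edges is at most $2n/q$.

For each near edge $e=(u,v)$, fix a path $W_e\subseteq P$ from $u$ to $v$ of length at most $g$, and put $b_e=r_e-c(W_e)$. Let $h=\chi(g)\max_{f\in P}w_f$. Applying (5) and (6) to the three points $x_u$, $x_v+c(W_e)$ and $x_v+r_e$ gives

$$w_e\le G\max\{h,\|b_e\|\},\qquad \|b_e\|\le G\max\{h,w_e\}. \tag{10}$$

Order the near edges by decreasing $\|b_e\|$. This order does not depend on the labelling, and the memberships of these edges are still unrevealed. Let $e^*$ be the first one in $F$. In expectation at most $1/q$ near edges precede it, counting all of them if $e^*$ does not exist.

For every near edge $e$ from $e^*$ onward, we have $\|b_e\|\le\|b_{e^*}\|$. Then (10) gives $w_e\le G^2\max\{h,w_{e^*}\}$, so $e$ is covered. This proves (9).

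**Counting contenders.** Fix $t>0$, put $\tau=t/(\sigma L)$, and let $F=\{f:\xi_f\le\tau\}$. Here $q=1-e^{-\tau}\ge\min\{1,\tau\}/2$. If $e$ is covered and $\xi_e>t$, then whenever $w_e>0$,

$$\frac{Lw_e}{\xi_e}<\frac{w_e}{\sigma\tau}\le\max_{f\in F}\frac{w_f}{\xi_f}.$$

Thus $e$ is not a contender.

Given $F$, an edge outside $F$ has key at most $2t$ with probability at most $\min\{1,2t\}$. By (9), the expected number of contenders with keys in $(t,2t]$ is at most

$$\min\{1,2t\}\,\frac{2n+1}{q}\le4\sigma L(2n+1).$$

The interval $(1/m,\ln m]$ is covered by $O(\log m)$ such ranges, and at most two keys fall outside it in expectation. The expected number of contenders is therefore $O(nL\sigma\log m)$. ∎

### A.4 Proof of Theorem 3.3: Sampling With a Server

**Proposition A.2.** *Under (7), a summary of $O(n\log m)$ numbers supports exact draws, each of which retrieves $\tilde O(L)$ experiences in expectation.*

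*Proof.* We construct an upper bound on the weights that the learner can sample from, and then use rejection.

**Clusters.** We use recursive spectral partitioning (Kannan et al., 2004). Put $\lambda=1/(32\log_2^2(2m))$. Suppose that the normalized Laplacian of a piece has spectral gap below $\lambda$. Cheeger's inequality then gives, in polynomial time, a cut whose size is at most $\sqrt{2\lambda}$ times the volume of its smaller side. Remove the cut edges, drop isolated vertices, and recurse.

Charge $\sqrt{2\lambda}$ to each edge endpoint on the smaller side. An endpoint is charged at most $\log_2(2m)$ times, so at most half of the edges are removed. Now repeat the whole procedure on the removed edges. This partitions the edges into *clusters* of gap at least $\lambda$, with each vertex in $O(\log m)$ clusters.

Fix a cluster $H$ with $|H|$ edges. Measure degrees within $H$, and let $\mu(v)=\deg(v)/(2|H|)$. For $\ell=\lceil(2/\lambda)\ln(4m)\rceil$, the transition matrix $\mathsf P$ of the lazy random walk satisfies

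$$|\mathsf P^\ell(o,v)/\mu(v)-1|\le2m(1-\lambda/2)^\ell\le1/2. \tag{11}$$

**An upper bound on the weights.** Choose a root $o\sim\mu$. For every $v$, sample an $\ell$-step lazy walk $W_v$ from $o$, conditioned to end at $v$. Define

$$c_v=c(W_v),\qquad b_e=r_e+c_u-c_v\quad\text{for }e=(u,v).$$

These numbers do not depend on the labels. For a given labelling, put $z_v=x_v+c_v$ and $h_v=d(x_o,z_v)$.

By (6), $h_v\le\chi(\ell)\sum_{e\in W_v}w_e$. By (11), $\mu(v)\le2\mathsf P^\ell(o,v)$. Averaging the conditioned walks with the weights $\mu(o)\mathsf P^\ell(o,v)$ gives a stationary lazy walk. That walk crosses each edge $\ell/(2|H|)$ times in expectation. Hence, for every fixed labelling,

$$\mathbb E\sum_v\deg(v)h_v\le2\ell\chi(\ell)\sum_{e\in H}w_e. \tag{12}$$

The points $z_u,\ x_o,\ z_v,\ z_v+b_e$ form a quadrilateral with sides $h_u,\ h_v,\ \|b_e\|,\ w_e$. By (5), each side is at most $G^2$ times the largest of the other three. Therefore

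$$w_e\le\bar w_e:=G^2(h_u+h_v+\|b_e\|),\qquad \|b_e\|\le G^2(h_u+h_v+w_e).$$

Summing over all clusters and using (12), we obtain

$$\mathbb E\sum_e\bar w_e\le\tilde O(1)\sum_ew_e. \tag{13}$$

Moreover, all $\bar w_e$ vanish exactly when all $w_e$ do.

**The sampler.** For each cluster, the learner stores the root, the total $\sum_{e\in H}\|b_e\|$, and the degree and $c_v$ of each vertex. It chooses a request at random, across all clusters, with the following weights.

- With weight $\deg(v)h_v$, it requests a uniform edge of $H$ at $v$.
- With weight $\sum_{e\in H}\|b_e\|$, it requests an edge of $H$ sampled in proportion to $\|b_e\|$.

If all these weights vanish, it reports that all priorities vanish. Otherwise the returned edge has probability proportional to $\bar w_e$. The learner accepts it with probability $p(e)^\omega/\bar w_e$ and repeats until an edge is accepted. The accepted edge is an exact draw. By (7) and (13), the expected number of requests is $\tilde O(L)$. ∎

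**Reuse.** Conditional on any realization of the roots and walks, the accepted edge has the same law. By induction, the draws and any tables computed from them are independent of the roots and walks. Thus (13) remains valid throughout learning, provided that the updates do not depend on the sampler's internal state or rejected proposals.

**Running time for TD errors.** A change to the label of a root changes every $h_v$ in its cluster. To avoid recomputing them, divide the vertices of each cluster into $O(\log m)$ classes whose degrees differ by at most a factor of two. Choose a uniform pivot in each class, and let $\hat v$ denote the pivot of the class of $v$. Replace $h_v$ by

$$h'_v=G\big(d(z_v,z_{\hat v})+h_{\hat v}\big).$$

By (5), $h_v\le h'_v\le2G^2(h_v+h_{\hat v})$. Averaging over the pivots gives $\mathbb E\sum_v\deg(v)h_{\hat v}\le2\sum_v\deg(v)h_v$. Hence (13) still holds.

For each class, keep one sum-tree for the weights $\deg(v)d(z_v,z_{\hat v})$. Keep a second, fixed one for the weights $\deg(v)$, whose total is scaled by $h_{\hat v}$. A top-level sum-tree holds all the totals. Changing a label has three possible costs in each cluster that contains its vertex:

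- one leaf is updated;
- if the vertex is the root, $O(\log m)$ values $h_{\hat v}$ are updated;
- if the vertex is the pivot of a class of size $k$, the class is rebuilt in time $\tilde O(k)$.

The last event has probability $1/k$, because the updates are independent of the pivots by the reuse argument. Changing one entry of $Q$ changes at most two labels, so it takes expected time $\tilde O(1)$. The server answers requests from fixed arrays and sum-trees, so a draw also takes expected time $\tilde O(1)$. This completes the proof of Theorem 3.3. ∎

### A.5 Proofs of Theorems 4.1 and 4.2

**Lower bound.** Use test buffers with

$$J=\lfloor N/2\rfloor,\qquad D=\Big\lfloor\min\Big\{\frac N2,\ \frac{BL}{10(37A)^\omega}\Big\}\Big\rfloor.$$

If $D=0$, then $T$ is bounded by a constant and the claim is trivial. Otherwise, given $(j,Y)$, set

$$Q(s_i,a)=2\beta,\qquad Q(s_i,b)=\begin{cases}\beta,&i\in Y,\\ \Delta,&i\notin Y,\end{cases}\qquad V(t_{j'})=\begin{cases}0,&j'=j,\\ 2\beta/\gamma,&j'\ne j.\end{cases}$$

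Each $t_{j'}$ has one action, so its soft value equals its Q-value. All entries and targets lie in $[0,\Delta]$. Experiences leading to $t_{j'}$ with $j'\ne j$ have zero TD error and hence zero priority. Those leading to $t_j$ have $\mathrm{TD}=-2\beta$.

For a hit,

$$\mathrm{EVB}=\beta\ln\frac{1+e}{e^2+e}=-\beta,\qquad \mathrm{EIV}=-\frac{2e}{1+e}\beta,\qquad \mathrm{PIV}=\frac{e-1}{e+1}\beta.$$

Thus $p\ge0.4\beta$, whichever metric $\Phi$ is. Put $\theta=(0.4\beta)^\omega$.

For any other experience leading to $t_j$, we have $\rho^{\max}\le e^{2-\Delta/\beta}=e^2A/\kappa$. Therefore

$$p\le2\beta e^2AK/\kappa\le0.4\beta\cdot37AK/\kappa.$$

There are at most $D$ such experiences, so their total $p^\omega$ is at most $\theta D(37A)^\omega/L\le\theta B/10$. Lemma 3.1 gives $M/J+C\ge c_0D$. Since $J\ge N/3$ and $D+1=\Omega(T)$, Theorem 4.1 follows. ∎

**Upper bounds.** By (2), $p_K$ is $K$-tight and satisfies $(K/\kappa)|\mathrm{TD}|\le p_K\le|\mathrm{TD}|$. This is (7). VER satisfies (7) with $K=1$.

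If $BL\le N$, apply Propositions A.1 and A.2.

If $BL>N$, then $T=N$. For the first bound, store the count and reward of every triple $(s,a,s')$. For the second, send the table to the server and receive $B\le N$ draws. ∎

### A.6 Proof of Theorem 5.1

Suppose that (3) holds, and put $G=\Gamma^\omega$. On the disjoint union of $\mathcal X$ and $\mathcal Y$, define $d(x,y)=d(y,x)=f(x,y)^\omega$. For distinct $x,x'\in\mathcal X$, define

$$d(x,x')=\inf_y\max\{d(x,y),d(x',y)\}.$$

Define $d$ on $\mathcal Y$ in the same way, and set it to zero on the diagonal.

We check (5) for three distinct points. Since (3) is symmetric between $\mathcal X$ and $\mathcal Y$, three cases suffice.

1. By definition, $d(x,x')\le\max\{d(x,y),d(y,x')\}$.
2. Taking the infimum over $y'$ in (3) gives $d(x,y)\le G\max\{d(x,x'),d(x',y)\}$.
3. By the first two cases, $d(x,x'')\le G\max\{d(x,x'),d(x',y),d(x'',y)\}$ for every $y$. Taking the infimum over $y$ gives $d(x,x'')\le G\max\{d(x,x'),d(x',x'')\}$.

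Propositions A.1 and A.2 now apply with $L=1$.

Suppose instead that (3) fails for every $\Gamma$. Let $D=J=\lfloor N/2\rfloor$, and choose $x,x',y,y'$ with

$$\theta:=f(x,y)^\omega>10DJ\max\{f(x,y'),f(x',y'),f(x',y)\}^\omega.$$

Given $(j,Y)$, label $(s_i,a)$ by $x$ if $i\in Y$ and by $x'$ otherwise. Label $t_j$ by $y$ and the other successor states by $y'$. Each hit has $p^\omega=\theta$, and all other experiences together contribute at most $\theta/10$. Lemma 3.1, with labellings in place of tables, gives $M/N+C=\Omega(N)$. ∎

### A.7 Finite Precision

Suppose that rewards and Q-values are fixed-point numbers of $\tilde O(1)$ bits. Experiences, counts, degrees and requests then take $\tilde O(1)$ bits each. So does each $c_v$, which is a signed sum of at most $\ell$ rewards. Two kinds of stored numbers remain.

In Proposition A.2, round each nonzero total $\sum_{e\in H}\|b_e\|$ up to a power of two. The server answers the corresponding request with probability equal to the ratio of the true total to the rounded total, and otherwise declares a rejection. Draws remain exact, and the expected number of requests at most doubles.

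In Proposition A.1, round the keys in the final summary to relative precision $\varepsilon$. By memorylessness, the second finishing time in an exponential race is within a factor $1+O(\varepsilon)$ of the first with probability $O(\varepsilon)$. Rounding can change the winner only on this event. Taking $\varepsilon$ to be a sufficiently small multiple of $1/B$ keeps the minibatch within total variation distance $1/10$, and increases the expected storage by only a logarithmic factor.
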